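\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ques}[thm]{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sun}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Degree Bounds for Phylogenetic Network Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variety of a phylogenetic network is the Zariski closure of its set of site pattern distributions. We ask whether these varieties, like those of trees, are cut out by invariants whose degree is independent of the number of leaves. We settle this for binary level-1 networks under the three group-based models of DNA evolution. For the Jukes-Cantor model the answer is yes, and we describe every point of the variety of a sunlet. For the Kimura models the answer is no: the $n$-sunlet requires degree at least $2n-16$ under the 2-parameter model and at least $2^{\lfloor (n-9)/4\rfloor}$ under the 3-parameter model. Near distributions whose transition matrices have positive entries and positive eigenvalues, bounded degree suffices for all three models at every fixed level. The upper bounds are set-theoretic, and their constants are not computed.
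\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

When species hybridize or exchange genes, different sites of an alignment may follow different trees. A phylogenetic network records these alternatives in one graph, and a Markov process on the network gives a distribution on site patterns. The polynomials that vanish on all such distributions are the \emph{invariants} of the network, and their zero set is its variety. Gross and Long \cite{GL} introduced these varieties for group-based models and used them to distinguish networks with a single large cycle. Identifiability has since been extended to level-1 networks \cite{GIJJLM,BHIM,CFGHS} and to a class of level-2 networks \cite{EFG}, and dimension formulas for level-1 networks are given in \cite{GKM,CFGHS}.

To distinguish two given networks one needs only a few invariants. To decide whether an arbitrary distribution lies on the variety of a network, one needs a complete set. For trees this problem is well understood. Under the Jukes-Cantor (JC), Kimura 2-parameter (K2P), and Kimura 3-parameter (K3P) models, the ideal of a binary tree is generated in degree at most four \cite{SS}. Degree bounds independent of the tree hold much more generally, both for set-theoretic equations \cite{DE} and for ideals \cite{MV}.

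For level-1 networks, the toric fiber product \cite{Sul} reduces the problem to \emph{sunlets}, which are cycles with one leaf at each vertex \cite{GL,CHM}. The two-state case has been solved. Cummings, Hollering, and Manon \cite{CHM} found the quadratic invariants, and Cummings, Gross, Hollering, Martin, and Nometa \cite{CGHMN} described the variety by Pfaffian relations and minors of size two and three. For the DNA models there are rank conditions \cite{CFGHS} and computations for small sunlets \cite{GL,CH}. As far as we know, there has been no description of these varieties for sunlets of arbitrary size, and it has not been known whether their equations have bounded degree.

In this paper we answer the question for all three DNA models. Let $\Delta(\N)$ be the least $D$ such that the invariants of degree at most $D$ cut out the variety $\V_\N$ as a set. Here $\V_\N$ is the affine variety in the hyperplane where probabilities sum to one. Let $\Sun_n$ denote the sunlet with $n$ leaves.

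\begin{thm}\label{thm:main}\hfill
\begin{enumerate}
\item There is a constant $D$ such that $\Delta_{\rm JC}(\N)\le D$ for every binary level-1 network $\N$.
\item For $n\ge 9$, we have $\Delta_{\rm K2P}(\Sun_n)\ge 2n-16$.
\item For $n\ge 13$, we have $\Delta_{\rm K3P}(\Sun_n)\ge 2^{\lfloor (n-9)/4\rfloor}$.
\end{enumerate}
\end{thm}

Thus the finiteness seen on trees persists for Jukes-Cantor level-1 networks, while a single reticulation destroys it for the Kimura models. The lower bounds apply in particular to every generating set of the ideal. They are witnessed by strictly positive probability distributions that satisfy all invariants of smaller degree and lie outside the variety. Part (1) comes from an explicit list of all points of a Jukes-Cantor sunlet variety, including the limits in which the two displayed trees cancel (Theorem \ref{thm:points}).

The witnesses for (2) and (3) have many vanishing Fourier coordinates. Our second theorem shows that such spurious solutions stay away from the distributions used in practice, at any level. Call a distribution in the model \emph{regular} if it arises from transition matrices with positive entries and positive eigenvalues.

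\begin{thm}\label{thm:regular}
For every $k$ there is a constant $D_k$ with the following property. Let $\N$ be a binary network of level at most $k$, under JC, K2P, or K3P. Then the invariants of degree at most $D_k$ cut out $\V_\N$ on a Zariski open set that contains every regular distribution of $\N$.
\end{thm}

For trees, low-degree equations on an open set of this kind were found by Casanellas, Fern\'andez-S\'anchez, and Micha{\l}ek \cite{CFM}.

Section \ref{sec:networks} defines the networks and models. Section \ref{sec:varieties} treats cut edges and parameterizes sunlets. The theorems are proved in Section \ref{sec:results}, without computer calculations, and Section \ref{sec:discussion} lists some open problems.

\section{Phylogenetic Networks}
\label{sec:networks}

We follow the conventions of \cite{GL}.

\begin{defn}
A \emph{binary phylogenetic network} is a rooted acyclic digraph without parallel edges whose root has two children. Every other vertex is a \emph{leaf} (one parent, no children), a \emph{tree vertex} (one parent, two children), or a \emph{reticulation} (two parents, one child). Its \emph{level} is the largest number of reticulations in a biconnected component.
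\end{defn}

The edges entering a reticulation are \emph{reticulation edges}. We pass to the semi-directed topology by forgetting all other directions and suppressing the root, unless both of its edges are reticulation edges. We assume that every cut edge has leaves on both sides, since a side without leaves does not affect the model.

Deleting one incoming edge at each reticulation leaves a spanning tree, which we call a \emph{switching}. This property is inherited by the two pieces obtained by severing a cut edge and giving each piece a new leaf. We call these pieces networks as well. Severing all non-pendant cut edges of a level-1 network leaves 3-leaf trees and sunlets, where we allow the 2-sunlet.

\subsection{Group-based models on networks}

Identify the DNA bases with $G=\mathbb Z_2\times\mathbb Z_2=\{0,1,2,3\}$, where $1+2=3$. Each reticulation independently keeps one of its two incoming edges, so each switching $T$ has a probability $\Pr(T)$. The site then evolves along $T$ from the uniform distribution.

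We work in Fourier coordinates \cite{ES,SS}, which are linear in the site pattern probabilities. There is a coordinate $q_g$ for each assignment $g$ of elements of $G$ to the leaves with sum zero, and $q_{0\cdots0}=1$. The remaining Fourier coordinates vanish on every model and are omitted. An edge $e$ has parameters $a^e_s$ for $s\in G$, the eigenvalues of its transition matrix, with $a^e_0=1$. The model is
\begin{equation}\label{eq:model}
q_g=\sum_T \Pr(T)\prod_{e\in T}a^e_{g(e,T)},
\end{equation}
where $g(e,T)$ is the sum of $g$ over the leaves on one side of $e$ in $T$. With no further conditions this is K3P. For K2P we require $a^e_2=a^e_3$, and for JC we require $a^e_1=a^e_2=a^e_3$.

\section{Network Varieties and the Defining Degree}
\label{sec:varieties}

The variety $\V_\N$ is the Zariski closure of the image of \eqref{eq:model}. It is also the Euclidean closure of the set of points with nonzero complex parameters.

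\begin{defn}
The \emph{defining degree} $\Delta(V)$ of an affine variety $V$ is the least $D$ such that $V$ is the zero set of polynomials of degree at most $D$. We write $\Delta(\N)$ for $\Delta(\V_\N)$.
\end{defn}

The next lemma is the set-theoretic form of the toric fiber product reduction \cite{Sul,GL,CHM}. We include the proof because we will use the maps in it again.

\begin{lemma}\label{lem:cut}
If severing a cut edge of $\N$ gives $\N_1$ and $\N_2$, then $\Delta(\N)\le\max\{2,\Delta(\N_1),\Delta(\N_2)\}$.
\end{lemma}

\begin{proof}
Write $g=(g',g'')$ according to the two sides, and let $h$ be the common sum of $g'$ and $g''$. The model factors as
\begin{equation}\label{eq:glue}
q_{g',g''}=z_h\,q^{(1)}_{g'}q^{(2)}_{g''},
\end{equation}
where $q^{(i)}\in\V_{\N_i}$ and $z$ is an edge parameter. Every point of this form lies in $\V_\N$.

Suppose $q$ satisfies the linear and quadratic invariants of $\N$. Then $q$ is fixed by the automorphisms of $G$ that fix all parameter vectors of the model, and for each $h$ the matrix $(q_{g',g''})$ has rank at most one. For one $h$ in each orbit choose a position $(c_1(h),c_2(h))$ in this matrix, with nonzero entry if possible, taking the zero word for $h=0$. Transport these choices to the other $h$ by the automorphisms. Set $q^{(1)}_{g'}=q_{g',c_2(h)}$ and $q^{(2)}_{g''}=q_{c_1(h),g''}$.

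With the choices fixed, these two linear maps send $\V_\N$ into $\V_{\N_1}$ and $\V_{\N_2}$, since on the model they only change the parameter of the new pendant edge. Also, \eqref{eq:glue} holds for our $q$, where $z_h$ is the reciprocal of the chosen entry, or zero if that entry vanishes. So $q\in\V_\N$ once $q$ satisfies the pullbacks of the equations of $\V_{\N_1}$ and $\V_{\N_2}$.
\end{proof}

\subsection{Parameterizing a sunlet}

In $\Sun_{m+1}$, number the leaves away from the reticulation $1,\dots,m$ in order. The letter at the remaining leaf is determined, so the coordinates are indexed by words $g\in G^m$. Put $h=g_1+\dots+g_m$. Let $a^j$ be the parameter of leaf $j$, and let $b^j$ be that of the cycle edge between leaves $j$ and $j+1$. For $s\in G$ define
\[
P_s(g)=\prod_{j=1}^m a^j_{g_j}\prod_{j=1}^{m-1}b^j_{s+g_1+\dots+g_j}.
\]
Then \eqref{eq:model} becomes
\begin{equation}\label{eq:sunlet}
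q_g=\begin{cases}P_0(g)&\text{if }h=0,\\ \alpha_hP_0(g)+\beta_hP_h(g)&\text{if }h\ne0.\end{cases}
\end{equation}
The parameters $\alpha_h$ and $\beta_h$ absorb the inheritance probabilities and the three edges at the reticulation. They are free, apart from the symmetries of the model.

Setting $q_g=0$ whenever $g_m\neq0$ cuts $\V_{\Sun_{m+1}}$ in a copy of $\V_{\Sun_m}$. One inclusion follows by marginalizing leaf $m$, and the other by taking $a^m_s=0$ for $s\ne0$. Hence $\Delta(\Sun_n)$ is nondecreasing in $n$.

\section{Equations of Network Varieties}
\label{sec:results}

\subsection{Jukes-Cantor Sunlets}
\label{sec:JC}

Write $a_j$ and $b_j$ for the common values of $a^j_s$ and $b^j_s$ with $s\neq0$. Substitute $b_j=y_{j+1}/y_j$, and put
\[
l_j=a_j/y_j,\qquad r_j=a_jy_j,\qquad \alpha=\alpha_1y_m,\qquad \beta=\beta_1/y_1 .
\]
The only relations among $l_j,a_j,r_j,\alpha,\beta$ are $l_jr_j=a_j^2$. For a nonempty set $S=\{s_1<\dots<s_k\}\subseteq[m]$, define
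\[
t_S=l_{s_1}a_{s_2}\cdots a_{s_{k-1}}r_{s_k},\qquad
u_S=\alpha\, l_{s_1}a_{s_2}\cdots a_{s_k},\qquad
v_S=\beta\, a_{s_1}\cdots a_{s_{k-1}}r_{s_k},
\]
where $t_S$ requires $k\ge2$. These monomials are unchanged by the \emph{rescaling} $(l_j,r_j,\alpha,\beta)\mapsto(cl_j,r_j/c,\alpha/c,c\beta)$. We write unions by juxtaposition, and $R<S$ means $\max R<\min S$.

\begin{defn}
The \emph{reduced coordinates} are the $t_S$, together with
\[
f_S=u_S+v_S,\qquad d_{R|S}=u_{RS}-t_Ru_S,\qquad e_{R|S}=v_{RS}-v_Rt_S,
\]
where $R<S$ and all terms are defined. Let $W$ be the closure of the image of the parameters in these coordinates.
\end{defn}

Call $\min S$ and $\max S$ the \emph{essential} indices of $t_S$ and $f_S$. The essential indices of $d_{R|S}$ are $\min R,\max R,\min S$, and those of $e_{R|S}$ are $\max R,\min S,\max S$. If $j$ is an inessential index of a reduced coordinate $z$, and $z\setminus j$ is the coordinate obtained by deleting it, then
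\begin{equation}\label{eq:delete}
z=a_j\cdot(z\setminus j).
\end{equation}

\begin{lemma}\label{lem:reduced}
$\Delta_{\rm JC}(\Sun_{m+1})\le\max\{2,\Delta(W)\}$.
\end{lemma}

\begin{proof}
Let $g$ have support $S$. Give each gap between consecutive elements of $S$ the value of the partial sum of $g$ up to that gap. The only constraint on the sequence consisting of $0$, the gap values, and $h$ is that consecutive terms differ.

Cut $S$ at the gaps of value $0$ into blocks $R_1<\dots<R_c$. If $h=0$, then $q_g=t_{R_1}\cdots t_{R_c}$. If $h\ne0$, then
\[
\alpha_hP_0(g)=t_{R_1}\cdots t_{R_{c-1}}u_{R_c}
=u_S-\sum_{i<c}t_{R_1}\cdots t_{R_{i-1}}\,d_{R_i|R_{i+1}\cdots R_c}.
\]
Cutting at the gaps of value $h$ gives the mirror image formula for $\beta_hP_h(g)$, with $v$ and $e$ in place of $u$ and $d$.

When the gap values alternate between $2$ and $3$, we get $q_g=t_S$ for $h=0$ and $q_g=f_S$ for $h=1$. In the second case, changing one gap value to $0$ or to $1$ subtracts the corresponding $d$ or $e$. So every reduced coordinate is a linear form in the $q_g$.

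Conversely, every product of $t$'s on blocks in increasing order is itself a Fourier coordinate. The formulas above are therefore quadratic invariants, which recursively express each $q_g$ in the reduced coordinates. Together with the equations of $W$, they cut out $\V_{\Sun_{m+1}}$.
\end{proof}

We now construct three kinds of points of $W$. Let $X$ be the affine toric variety with coordinates $t_S,u_S,v_S$. The formulas for the reduced coordinates define a map $\pi\colon X\to W$.

\begin{lemma}\label{lem:toric}
The ideal of $X$ is generated by binomials of degree at most three.
\end{lemma}

\begin{proof}
Put $l_0=\beta$ and $r_{m+1}=\alpha$. The coordinates of $X$ become the monomials $t_J$, where $J\subseteq\{0,\dots,m+1\}$ has at least two elements and does not contain both $0$ and $m+1$. If $j$ is an interior element of both $J$ and $J'$, then
\[
t_Jt_{J'}=t_{J_{\le j}}\,t_{J_{\ge j}}\,t_{J'\setminus j}.
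\]
These cubics reduce any monomial to one in which each $j$ is interior at most once. For such a monomial, the exponents of $a_j$ and $y_j$ determine whether $j$ is interior, by parity. They then determine how often $j$ is a minimum and how often it is a maximum.

It remains to connect two monomials with the same minima, maxima, and interior elements. The pairs $(\min J,\max J)$ are edges of the bipartite graph $\{(i,k):i<k\}\setminus\{(0,m+1)\}$. An induced cycle of length at least six would have three left vertices with pairwise incomparable neighborhoods. This is impossible, since the neighborhoods of $1,\dots,m$ are nested. The toric ideal of a bipartite graph with no such cycle is generated by quadrics \cite{OH}. So the two multisets of edges are connected by swaps $(i,k),(i',k')\mapsto(i,k'),(i',k)$.

A swap preserves the union of the two open intervals, so it lifts to a quadric of $X$ by redistributing interior elements. Once the edges agree, further quadrics move the interior elements into place one at a time.
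\end{proof}

For the second kind of point, fix $i\in[m]$. Take variables $\varepsilon,\eta,\kappa$, and $\tau_j,\varphi_j,\psi_j$ for $j\ne i$, and substitute
\begin{equation}\label{eq:subst}
\begin{gathered}
l_i=a_i=r_i=1/\varepsilon,\qquad \alpha=\varepsilon/\eta,\qquad \beta=\varepsilon\kappa-\varepsilon/\eta,\\
(l_j,a_j,r_j)=\begin{cases}
(\varepsilon\tau_j,\ \varepsilon\tau_j+\eta\varphi_j,\ \varepsilon\tau_j+\eta\psi_j/\varepsilon)&\text{if }j<i,\\
(\varepsilon\tau_j+\eta\psi_j/\varepsilon,\ \varepsilon\tau_j+\eta\varphi_j,\ \varepsilon\tau_j)&\text{if }j>i.
\end{cases}
\end{gathered}
\end{equation}
For $\varepsilon\eta\ne0$, the relations $l_jr_j=a_j^2$ become $\tau_j(\psi_j-2\varepsilon\varphi_j)=\eta\varphi_j^2$. Let $Y_i$ be the zero set of these equations, where $\varepsilon$ and $\eta$ are allowed to vanish.

For the third kind, let $Z$ be the set of points at which the $f_j$ are arbitrary,
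\[
f_{jk}=x_jw_k-w_jx_k\quad(j<k)\qquad\text{for some }x,w\in\cc^m\text{ with all }x_jw_j=0,
\]
and all other reduced coordinates vanish.

\begin{lemma}\label{lem:boundary}
Under \eqref{eq:subst}, every reduced coordinate is a polynomial in the new variables. The resulting map $\Phi_i$ sends $Y_i$ into $W$. Moreover, $Z\subseteq W$.
\end{lemma}

\begin{proof}
Only $\varepsilon$ and $\eta$ can occur in denominators. Modulo $\eta$ we have $l_j\equiv a_j\equiv r_j$ for all $j$. So $t_S\equiv\prod_{j\in S}a_j$ and $\eta u_S\equiv-\eta v_S\equiv\varepsilon\prod_{j\in S}a_j$, and the poles along $\eta=0$ cancel in $f$, $d$, and $e$.

Along $\varepsilon=0$, the order of vanishing is at least $1$ for $\alpha$, $\beta$, the $l_j$ with $j<i$, and the $r_j$ with $j>i$. It is at least $0$ for the $a_j$ with $j\ne i$, and at least $-1$ for the rest. It follows that no $t_S$, $u_S$, or $v_S$ has a pole there. This proves the first claim.

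Multiplication $\cc^2\to\cc$ is an open map, so the points with $\varepsilon\eta\ne0$ are dense in $Y_i$. They map into $W$, and hence so does $Y_i$.

Given a point of $Z$, choose $(x_j',w_j')\to(x_j,w_j)$ as $\varepsilon\to0$ with $x_j'w_j'=\varepsilon^2f_j^2/8$. Define parameters by $\alpha=-\beta=\varepsilon^{-2}$ and
\[
c_j-a_j=2\varepsilon x_j',\qquad c_j+a_j=\varepsilon w_j',\qquad l_j=c_j+\varepsilon^2f_j/2,\qquad r_j=c_j-\varepsilon^2f_j/2.
\]
Then $l_jr_j=a_j^2$, and $l_j,a_j,r_j$ are $O(\varepsilon)$. The coordinate $f_j$ has its prescribed value, and $f_{jk}=x_j'w_k'-w_j'x_k'+O(\varepsilon)$. All other reduced coordinates are $O(\varepsilon)$.
\end{proof}

Call a point $p$ in the space of reduced coordinates \emph{$K$-consistent} if it satisfies every polynomial that vanishes on $W$ and involves at most $K$ of the coordinates.

\begin{thm}\label{thm:points}
There is a constant $K$ such that, for all $m$ and all points $p$, the following are equivalent.
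\begin{enumerate}
\item[(i)] $p\in W$.
\item[(ii)] $p$ is $K$-consistent.
\item[(iii)] $p\in\pi(X)\cup\Phi_1(Y_1)\cup\dots\cup\Phi_m(Y_m)\cup Z$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{lem:boundary} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear. For the remaining implication we use an ultraproduct, a standard way to obtain uniform bounds \cite{DS}. Suppose that for each $K$ there are $m_K$ and a $K$-consistent point $p^K$ that fails (iii).

Fix a nonprincipal ultrafilter. Let $\mathbb F$ be the ultrapower of $\cc$, and let $\mathbb K$ be the ultraproduct of the algebraic closures of the fields $\cc(\alpha,\beta,a_j,y_j:j\le m_K)$. Leaves, sets of leaves, and coordinates now range over the corresponding ultraproducts. A set or function is \emph{internal} if it is the ultraproduct of a sequence of sets or functions. The $p^K$ give an internal point $p$ with values in $\mathbb F$.

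By \L o\'s's theorem, anything defined by a first-order formula from finitely many internal objects and elements of $\mathbb F$ is internal. Also, a nonempty internal family of sets has a member of least cardinality, and it suffices for a contradiction to show that $p$ satisfies (iii) with internal witnesses.

Regard the reduced coordinates as elements of $\mathbb K$, and let $A$ be the $\mathbb F$-algebra they generate. A polynomial relation among them involves finitely many, so $p$ satisfies it by consistency. Thus $p$ defines a homomorphism $A\to\mathbb F$. Since $\mathbb F$ is algebraically closed, this extends to a homomorphism $z\mapsto\bar z$ from a valuation ring $\OO$ of $\mathbb K$ onto $\mathbb F$, whose kernel is the maximal ideal $\mm$ \cite[Chapter 5]{AM}. So every reduced coordinate lies in $\OO$, and $\bar t,\bar f,\bar d,\bar e$ are internal. The ring $\OO$ need not be internal, so we must check internality of any other residues we use.

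\medskip
\noindent\emph{Case 1: $u_j\in\OO$ for every leaf $j$.}
\medskip

\noindent Then $v_j=f_j-u_j\in\OO$. We have the identities
\begin{equation}\label{eq:lift}
u_{jk}^2=u_ju_kt_{jk},\qquad v_{jk}^2=v_jv_kt_{jk},\qquad u_{Rk}=d_{R|k}+t_Ru_k\quad(R<k,\ |R|\ge2).
\end{equation}
Since $\OO$ is integrally closed, all $u_S$ and $v_S$ lie in $\OO$. The residues $(\bar t,\bar u,\bar v)$ satisfy the binomials of Lemma \ref{lem:toric}. So if $S\mapsto\bar u_S$ is internal, then $p\in\pi(X)$. We show that either this function is internal or $p\in Z$, beginning with singletons.

Suppose first that some $\bar t_Q\ne0$. Choose such a $Q$ of least cardinality, and put $\sigma=\min Q$ and $\omega=\max Q$. For $j<S<k$ with $S$ nonempty,
\[
f_{jSk}-d_{jS|k}-e_{j|Sk}=t_{jS}u_k+v_jt_{Sk}.
\]
Taking $Sk=Q$ or $jS=Q$ expresses $\bar u_i$, for every $i<\sigma$ and every $i>\omega$, in terms of $p$, $\bar u_\sigma$, and $\bar u_\omega$. For $\sigma<i<\omega$ we use
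\[
t_Q\,u_i=t_{iQ_{>i}}\,u_{Q_{\le i}}.
\]
If $|Q_{\le i}|\le2$, then $\bar u_{Q_{\le i}}$ is one of two fixed elements of $\mathbb F$. Otherwise it equals a coordinate $\bar d$, by \eqref{eq:lift} and the minimality of $Q$. Hence $i\mapsto\bar u_i$ is internal.

Suppose next that $\bar t=0$. Then $\bar u_{jk}=\bar v_{jk}=0$, and for $|S|\ge3$ the residues $\bar u_S$ and $\bar v_S$ are coordinates $\bar d$ and $\bar e$. If these all vanish, then only the $\bar f_j$ can be nonzero, and $p\in Z$. If not, choose $Q$ with $|Q|\ge3$ of least cardinality such that $\bar u_Q\ne0$ or $\bar v_Q\ne0$, and let $k$ be an interior element of $Q$. Since $u_Q=a_ku_{Q\setminus k}$ and $v_Q=a_kv_{Q\setminus k}$, minimality gives $a_k\notin\OO$. For $j<k$ we have $u_ja_k=u_{jk}\in\OO$, so $\bar u_j=0$. For $j>k$ we have $a_kv_j=v_{kj}\in\OO$, so $\bar u_j=\bar f_j$. Again $j\mapsto\bar u_j$ is internal.

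By \eqref{eq:lift}, $\bar u_S$ is now internal for $|S|\ge3$, and the set of pairs with $\bar u_{jk}\ne0$ is internal. If this set is empty, we are done. Otherwise choose a pair $\sigma<\omega$ in it with $\sigma$ least. Then $u_\sigma$ and $u_{\sigma\omega}$ are units. We have $a_\omega=u_{\sigma\omega}/u_\sigma$, and $a_k=u_{\{\sigma,\omega,k\}}/u_{\sigma\omega}$ for all other $k>\sigma$. So these $a_k$ lie in $\OO$ and have internal residues. For $j<k$, the residue $\bar u_{jk}$ is $0$ if $j<\sigma$ and $\bar u_j\bar a_k$ otherwise, so it is internal as well.

\medskip
\noindent\emph{Case 2: $u_i\notin\OO$ and $a_i\notin\mm$ for some leaf $i$.}
\medskip

\noindent Rescale so that $l_i=a_i=r_i$. Put $\varepsilon=1/a_i\in\OO$, $\eta=1/u_i\in\mm$, and $\kappa=f_i$, and define $\tau_j,\varphi_j,\psi_j$ by \eqref{eq:subst}. Substitution gives
\[
t_{\{i,j\}}=\tau_j,\qquad f_{\{i,j\}}=\varepsilon\kappa\tau_j+c\,\varphi_j,\qquad f_j=\varepsilon^2\kappa\tau_j+c\,\psi_j,
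\]
where $c=1$ for $j>i$ and $c=\eta\kappa-1$ for $j<i$. In both cases $c$ is a unit. So $\tau_j,\varphi_j,\psi_j$ lie in $\OO$, and the residues of all the new variables form an internal point $\zeta$ of $Y_i$.

The points $p$ and $\Phi_i(\zeta)$ agree on coordinates with at most four indices, because these are ordinary polynomials in finitely many elements of $\OO$. Any other coordinate has an inessential index $j\ne i$, and both points satisfy \eqref{eq:delete} with $a_j$ replaced by $\bar\varepsilon\bar\tau_j$. So there is no coordinate of least size on which they differ. Since both points are internal, $p=\Phi_i(\zeta)$.

\medskip
\noindent\emph{Case 3: some $u_i\notin\OO$, and $a_i\in\mm$ for every such $i$.}
\medskip

\noindent Rescale so that $\beta=-\alpha$. If $u_i\notin\OO$, then $1-r_i/l_i=f_i/u_i\in\mm$, so $l_ir_i=a_i^2$ gives $l_i\in\mm$. Hence $\alpha=u_i/l_i\notin\OO$. For the remaining leaves, $l_j=u_j/\alpha\in\mm$. Since $r_j=l_j-f_j/\alpha$, we have $l_j,a_j,r_j\in\mm$ for all $j$.

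It follows that $\bar t_{jk}=0$. By \eqref{eq:delete}, every coordinate with an inessential index also has residue zero. For $j<k$, the identities
\[
\alpha^2(a_ja_k-l_jr_k)^2=f_{jk}^2-t_{jk}f_jf_k,\qquad \alpha(l_jr_k-r_jl_k)=f_jr_k-r_jf_k
\]
show that $\alpha(a_ja_k-r_jl_k)\in\OO$. Each $d$ or $e$ with three indices is such an element times some $l_i$ or $-r_i$, so it has residue zero. Only the $\bar f_j$ and $\bar f_{jk}$ can be nonzero.

Put $c_j=(l_j+r_j)/2$, $x_j=\alpha(c_j-a_j)/2$, and $w_j=c_j+a_j$. Then
\[
x_jw_j=\frac{f_j^2}{8\alpha}\in\mm,\qquad f_{jk}=x_jw_k-w_jx_k+\frac{f_ja_k+a_jf_k}{2}.
\]
Thus $x_jw_k$ and $-w_jx_k$ have sum in $\OO$ and product in $\mm$, so both lie in $\OO$. If all $\bar f_{jk}$ vanish, then $p\in Z$. Otherwise some $x_\sigma w_\omega$ is a unit. Divide $x$ by $x_\sigma$ and multiply $w$ by the same element. Now $x_\sigma=1$ and $w_\omega$ is a unit, so all $x_j$ and $w_j$ lie in $\OO$, and $\bar x_\omega=\bar w_\sigma=0$. The other residues are given by $\bar x_j\bar w_\omega=\pm\bar f_{\{j,\omega\}}$ and $\bar w_j=\pm\bar f_{\{j,\sigma\}}$, with signs determined by the order of the indices. So $\bar x$ and $\bar w$ are internal, and $p\in Z$.
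\end{proof}

\subsection{Kimura Sunlets}
\label{sec:Kimura}

We will build a point that satisfies all invariants of low degree but violates one relation extending around the whole cycle.

Take layers $0,\dots,m$, each a copy of $G$. An \emph{arc} $ss'$ of step $j$ has \emph{tail} $s$ in layer $j-1$, \emph{head} $s'$ in layer $j$, and \emph{label} $s+s'$. Let $\gamma_s(g)$ be the walk from $s$ in layer $0$ with labels $g_1,\dots,g_m$. The \emph{type} of a walk is its pair of endpoints. Let $\Gamma$ be the set of walks of type $(0,0)$, $(0,1)$, or $(1,0)$. For $\xi\in\cc^\Gamma$, define a point $q(\xi)$ by
\[
q(\xi)_g=\begin{cases}\xi_{\gamma_0(g)}&\text{if }h=0,\\ \xi_{\gamma_0(g)}+\xi_{\gamma_1(g)}&\text{if }h=1,\\ 0&\text{otherwise.}\end{cases}
\]

A real function on the arcs of one step is \emph{additive} if it is the sum of a function of the tail, a function of the label, and a function of the head. For K2P we require each of these to take equal values at $2$ and $3$. Let $\LL$ be the vector space of functions on $\Gamma$ that vanish on the zero walk and have the form
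\[
\ell(\gamma)=\sum_{j=1}^m w_j(\text{$j$th arc of }\gamma)+c_{\text{type}(\gamma)},
\]
with each $w_j$ additive. Comparing with \eqref{eq:sunlet}, we see that $q(2^{-\ell})\in\V_{\Sun_{m+1}}$ for all $\ell\in\LL$.

We select arcs using the gadgets in Table \ref{tab:gadgets}. A \emph{row}, \emph{column}, or \emph{label class} consists of the four arcs with a given tail, head, or label. A \emph{square} is a product of two cosets of the same subgroup of order two. A gadget also assigns heights $\lambda$ to the states $0,1,2,3$ of its two layers. A dot marks an unused vertex, which is given height zero.

\begin{table}[ht]
\caption{The gadgets. Here $Q=\{2,3\}\times\{2,3\}$ and $Q'=\{0,3\}\times\{1,2\}$. In $\mathsf F$ we have $x=(1-y)/2$.}
\label{tab:gadgets}
\footnotesize
\begin{tabular}{c|p{3.7cm}|p{4.1cm}|c|c}
& arcs & complement & tail heights & head heights\\ \hline
$\mathsf A$ & 00, 02, 03, 12, 13 & rows 2, 3; column 1; label 1 & $(0,1,\cdot,\cdot)$ & $(0,\cdot,1,1)$\\
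$\mathsf B$ & 00, 01, 10, 11 & rows 2, 3; columns 2, 3 & $(0,1,\cdot,\cdot)$ & $(0,1,\cdot,\cdot)$\\
$\mathsf C$ & 00, 01, 02, 03, 10, 11, 12, 13 & rows 2, 3 & $(0,1,\cdot,\cdot)$ & $(0,1,\frac12,\frac12)$\\
$\mathsf D$ & 00, 02, 03, 11, 12, 13, 20, 21, 30, 31 & label 1; $Q$ & $(0,1,\frac12,\frac12)$ & $(0,1,\frac12,\frac12)$\\
$\mathsf E$ & 00, 01, 02, 10, 11, 12 & rows 2, 3; column 3 & $(0,1,\cdot,\cdot)$ & $(0,1,0,\cdot)$\\
$\mathsf F$ & 00, 03, 11, 12, 13, 20, 21 & row 3; label 1; $Q$; $Q'$ & $(0,1,y,\cdot)$ & $(0,1-x,1,x)$\\
$\mathsf M$ & 00, 01, 02, 10, 11, 12, 20, 21, 30, 31 & column 3; $Q$ & $(0,1,x,1-x)$ & $(0,1,x,\cdot)$
\end{tabular}
\end{table}

We may transpose a gadget, or rename its states by the automorphism $\theta\colon1\mapsto2\mapsto3\mapsto1$. For $k\ge1$, fill the steps with the gadgets
\[
\mathsf A,\ \mathsf A^{\top},\ \mathsf A,\ \mathsf A^{\top},\ \mathsf B,\ \text{body},\ \mathsf B,
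\]
where the body is as follows.
\begin{itemize}
\item For K2P, it is $\mathsf C$, then $k-1$ copies of $\mathsf D$, then $\mathsf C^\top$. We \emph{mark} the arc $01$ of $\mathsf C$. Here $m+1=k+8$.
\item For K3P, its left half is $\mathsf E$ followed by the \emph{blocks} $(\theta^{i-1}\mathsf F,\theta^i\mathsf M)$ for $i=1,\dots,k$. Its right half consists of the transposes of these gadgets in reverse order. The first block has $y=0$, and each later block takes for $y$ the preceding value of $x$. We mark the arc $21$ of the first $\mathsf F$. Here $m+1=4k+9$.
\end{itemize}
Consecutive gadgets assign the same heights to their common layer. In each layer of the body, call state $0$ the \emph{bottom} vertex and the vertex of height $1$ the \emph{top} vertex. The other used vertices are \emph{middle} vertices.

An arc of a gadget is \emph{rising} if $\lambda(\text{head})\ge\lambda(\text{tail})$ and \emph{falling} if $\lambda(\text{head})\le\lambda(\text{tail})$. The marked arc is rising and not falling. A walk in $\Gamma$ is \emph{live} if it starts at $0$ and all its arcs are rising, or it starts at $1$ and all its arcs are falling. The zero walk is live. Define $q^*=q(\xi^*)$, where
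\[
\xi^*_\gamma=\begin{cases}0&\text{if $\gamma$ is not live},\\ 1/2&\text{if $\gamma$ is live and uses the marked arc},\\ 1&\text{otherwise.}\end{cases}
\]

We will use two families of additive functions. Brackets denote indicator functions. For $\mu=(0,t,x,t-x)$, the function
\begin{equation}\label{eq:w1}
w(s,s')=\tfrac12\bigl(\mu(s)+\mu(s')+\mu(s+s')\bigr)
\end{equation}
equals $\mu(s')$ if $s=0$, equals $\mu(s)$ if $s'=0$, and equals $t$ if $s=1$ or $s'=1$. For $\mu=(0,t,y,0)$, the function
\begin{equation}\label{eq:w2}
w(s,s')=\mu(s)+x\bigl([s+s'=3]-[s'=2]\bigr)
\end{equation}
takes the values $0,x,t,t,t,y,y+x$ on the arcs of $\mathsf F$, in the order listed.

\begin{lemma}\label{lem:face}
There is a nonnegative $\ell_0\in\LL$ that vanishes exactly on the live walks.
\end{lemma}

\begin{proof}
The indicators of rows, columns, and label classes are additive. So is the indicator of a square, since it has the form $(1\pm\chi(s))(1\pm\chi(s'))/4$ for a character $\chi$ of $G$. (These are the facet inequalities of the Kimura polytope of the 3-leaf tree \cite{MRV}.) By Table \ref{tab:gadgets}, each gadget is therefore the zero set of a nonnegative additive function.

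On each gadget, $\max\{\lambda(\text{tail}),\lambda(\text{head})\}$ agrees with an additive function. For $\mathsf A$ take $\lambda(\text{head})$, for $\mathsf F$ take \eqref{eq:w2} with $t=1$, and for the others take \eqref{eq:w1} with $t=1$. Adding a large multiple of the previous function gives an additive $w_j\ge\max\{\lambda(\text{tail}),\lambda(\text{head})\}$, with equality exactly on the gadget. For $\mathsf A,\mathsf B,\mathsf C,\mathsf D$, all these functions have the symmetry required for K2P.

Let $\ell_0$ be the sum of $w_j-\lambda(\text{head})$ along walks starting at $0$, and the sum of $w_j-\lambda(\text{tail})$ along walks starting at $1$. The two sums differ by a constant depending only on the type, so $\ell_0\in\LL$. Every term is nonnegative, and all terms vanish exactly when the walk is live.
\end{proof}

\begin{lemma}\label{lem:low}
The point $q^*$ satisfies every invariant of degree less than $2k$ in the K2P construction, and every invariant of degree less than $2^k$ in the K3P construction.
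\end{lemma}

\begin{proof}
Let $F$ be an invariant of degree $D$. The polynomial $F(q(\xi))$ vanishes at $\xi=2^{-\ell}$ for all $\ell\in\LL$. View its monomials as multisets of at most $D$ walks. Call two multisets equivalent if every $\ell\in\LL$ has the same sum on both. By linear independence of characters, the coefficients in each equivalence class sum to zero. So it suffices to show that equivalent monomials have the same value at $\xi^*$.

By Lemma \ref{lem:face}, either both vanish at $\xi^*$ or both consist of live walks. In the second case, count the walks of one multiset with sign $+$ and those of the other with sign $-$. Let $N$ be the signed number of walks that use the marked arc. We must show $N=0$.

We will choose a function $\mu$ on vertices and additive functions $w_j$ on a range of consecutive steps containing the marked arc. They will have these properties: $\mu=0$ on bottom and top vertices and on the first layer of the range; $w_j=\mu(\text{tail})$ on falling arcs; and $w_j=\mu(\text{head})$ on rising arcs, except for an error of $\pm1$ on the marked arc. The sum of $\mu(\text{head})-w_j$ over the range then belongs to $\LL$. On a live walk from $0$, it is $\mp1$ if the walk uses the marked arc and $0$ otherwise. On a live walk from $1$, it telescopes to the value of $\mu$ in the last layer of the range.

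\medskip
\noindent\emph{Case 1: K3P.} Let the range be the $k$ blocks of the left half, and put $z_i=(-1/2)^i$. In block $i$, give the $\mu$-value $z_i$ to the two vertices whose height is listed as $x$, and $-z_i$ to the vertex whose height is listed as $1-x$. Use \eqref{eq:w2} and \eqref{eq:w1} with $t=0$ and $x=z_i$, taking $y=0$ for $i=1$ and $y=z_{i-1}$ for $i>1$. Since $z_{i-1}+z_i=-z_i$, the only error is $-1$ on the marked arc.

We conclude that $N+z_kN'=0$, where $N'$ is the signed number of walks from $1$ through the central middle vertex. Since $|N'|\le D<2^k$, we have $N=0$.

\medskip
\noindent\emph{Case 2: K2P.} There are $k$ layers with middle vertices. In the $i$th, give both middle vertices the $\mu$-value $z_i=(-1)^{i-1}/2$. On $\mathsf C$ use $z_1([s=0]+[s+s'=1]-[s'=0])$. On the copy of $\mathsf D$ leaving the $i$th of these layers use $z_i([s'=0]-[s=0])$.

End the range at the $i$th layer. This shows that the signed number of walks from $1$ through a middle vertex of that layer is $\pm2N$. The indicator of passing through such a vertex belongs to $\LL$, so the signed number of walks from $0$ that do so is $\mp2N$. A live walk contains at most one middle vertex. If $N\neq0$, the two multisets therefore contain at least $4k$ walks in total, contradicting $D<2k$.
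\end{proof}

\begin{lemma}\label{lem:outside}
In both constructions, $q^*$ lies outside the K3P variety of the sunlet, and hence outside the K2P variety.
\end{lemma}

\begin{proof}
Suppose $q^*$ is the limit of a sequence of points \eqref{eq:sunlet} with nonzero K3P parameters. In this proof, additive is meant in the K3P sense.

We first separate the two terms of \eqref{eq:sunlet}, using the classical matrix pencil argument for tensor decompositions \cite{Har}. For a word $g$ on steps $5,\dots,m$ with sum $1$, form the $2\times2$ matrix $(q_{ccc'c'g})$ with $c,c'\in\{0,2\}$. Along the sequence it equals
\[
P_0(0000g)H_0+P_1(0000g)H_1,
\]
where $H_0$ and $H_1$ have rank one and do not depend on $g$. Among these four prefixes, a live walk from $0$ can use only $0000$, and a live walk from $1$ only $2222$. So the limit matrix is
\[
\operatorname{diag}\bigl(\xi^*_{\gamma_0(0000g)},\ \xi^*_{\gamma_1(2222g)}\bigr).
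\]
For $g=0\cdots01$ and $g=010\cdots0$, its diagonals are $(1,1)$ and $(\frac12,1)$ in the K2P construction. They are $(1,0)$ and $(0,1)$ in the K3P construction.

Hence the plane spanned by $H_0$ and $H_1$ converges to the plane of diagonal matrices. The determinant has two distinct zero lines on that plane. Along a subsequence, the lines through $H_0$ and $H_1$ therefore converge to these two lines in some order. Replacing each $b^j_s$ by $b^j_{s+1}/b^j_1$ exchanges $P_0$ and $P_1$ up to a constant factor. So we may assume that scalar multiples of the functions $P_0(0000g)$ and $P_1(0000g)$ converge to the first and second diagonal entries, respectively.

From now on consider only steps $5,\dots,m$. Apply $-\log_2|\cdot|$ to the terms with nonzero limit. Linear subspaces are closed, so we obtain additive functions $w_j$ with two properties. The sum of $w_j-[\text{marked}]$ is constant on rising walks from $0$ to $1$, and the sum of $w_j$ is constant on falling walks from $1$ to $0$.

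Every used vertex of the body lies on a walk of each kind. Indeed, the bottom vertices form a path and so do the top vertices, and the two copies of $\mathsf B$ connect these paths. Each middle vertex lies on a rising path from bottom to top and on a falling path from top to bottom. So the partial sums up to a vertex $v$ are well defined. Call them $A(v)$ for rising walks and $B(v)$ for falling walks, and put $\mu=A-B$. On each step of the body, the additive function $w=w_j+A(\text{tail})-B(\text{head})$ satisfies
\begin{equation}\label{eq:potential}
w=\mu(\text{head})+[\text{marked}]\ \text{ on rising arcs},\qquad w=\mu(\text{tail})\ \text{ on falling arcs}.
\end{equation}
In particular, $\mu$ agrees at the ends of an arc that is both rising and falling. So it has one value $b$ on all bottom vertices and one value $t$ on all top vertices.

Every additive function satisfies the following identities, because the two sides have the same tails, labels, and heads:
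\begin{align}
w_{00}+w_{01}+w_{12}+w_{13}&=w_{10}+w_{11}+w_{02}+w_{03},\label{eq:r1}\\
w_{00}+w_{12}+w_{31}&=w_{11}+w_{02}+w_{30},\label{eq:r2}\\
w_{01}+w_{12}+w_{20}&=w_{10}+w_{21}+w_{02},\label{eq:r3}\\
w_{03}+w_{11}+w_{20}&=w_{21}+w_{13}+w_{00}.\label{eq:r4}
\end{align}
They remain true after transposition or an automorphism of $G$. Away from the marked arc, \eqref{eq:potential} says that $w$ is the value of $\mu$ at the higher endpoint, and this condition is also preserved by transposition.

\medskip
\noindent\emph{Case 1: K2P.} Let $\sigma_i=\mu(2)+\mu(3)-b-t$ in the $i$th layer with middle vertices. Identity \eqref{eq:r1} gives $\sigma_1=1$ on $\mathsf C$, and its transpose gives $\sigma_k=0$ on $\mathsf C^\top$. On $\mathsf D$, identity \eqref{eq:r2} says that the values of $\mu$ at tail $3$ and head $2$ sum to $b+t$. The same holds with $2$ and $3$ exchanged. So $\sigma_{i+1}=-\sigma_i$, a contradiction.

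\medskip
\noindent\emph{Case 2: K3P.} Let $\nu_0$ be the value of $\mu$ at the middle vertex after $\mathsf E$, and let $\nu_i$ be its value at the middle vertex after block $i$. The arc $02$ of $\mathsf E$ gives $\nu_0=b$. Inside block $i$, let $\rho$ and $\rho'$ be the values at the heads $3$ and $1$ of $\mathsf F$, before renaming. Identities \eqref{eq:r4}, \eqref{eq:r3}, and \eqref{eq:r2} give
\[
\rho'-\rho=\nu_{i-1}-b-[i=1],\qquad \nu_i=\rho,\qquad \nu_i+\rho'=b+t.
\]
Therefore $2\nu_i=2b+t-\nu_{i-1}+[i=1]$. The right half, read from right to left, gives the same recurrence and the same initial value, without the term $[i=1]$. The two resulting values of $\mu$ at the central middle vertex differ by $\pm2^{-k}$, a contradiction.
\end{proof}

\begin{rmk}
Multiplying $q_g$ by $\varepsilon^{|\{j:g_j\ne0\}|}$ is a linear automorphism of $\V_{\Sun_{m+1}}$. It preserves the conclusions of Lemmas \ref{lem:low} and \ref{lem:outside}. For small $\varepsilon>0$, it turns $q^*$ into a strictly positive probability distribution close to the uniform one.
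\end{rmk}

\subsection{Networks of Bounded Level}
\label{sec:level}

In this subsection the model is JC, K2P, or K3P. A \emph{chain} is a path $v_1,\dots,v_m$ of tree vertices, each adjacent to a leaf. Suppose $\N$ has a chain with $m\ge5$, and number its leaves $1,\dots,m$. Let $\N'$ be the network obtained by deleting leaves $3,\dots,m-2$ and suppressing their neighbors.

Write coordinates as $q_{g,g'}$, where $g\in G^m$ is the word on the chain and $h$ is its sum. In a switching, the value $s$ on the third edge at $v_1$ depends only on the switching and $g'$. We take $s=0$ if that edge is deleted. So the model has the form $q_{g,g'}=\sum_sE_s(g')P_s(g)$. In particular, the marginal $\tau(g)=q_{g,0}$ lies on the variety of a caterpillar tree $\mathcal T$. Put
\[
\tau^s(g)=\tau(g_1+s,g_2,\dots,g_{m-1},g_m+s+h).
\]
The ratio $P_s(g)/\tau^s(g)$ depends only on $s,h,g_1,g_m$. Thus, for fixed $(g_1,g_m,g')$, the five vectors $q,\tau^0,\dots,\tau^3$ indexed by the remaining letters are linearly dependent on $\V_\N$. Let $H(g_1,g_m,h)$ be the $4\times4$ matrix formed by $\tau^0,\dots,\tau^3$ on the four words with $g_3=\dots=g_{m-2}=0$.

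\begin{lemma}\label{lem:chain}
Suppose $q$ has no zero coordinate and every $H(g_1,g_m,h)$ is invertible. Then $q\in\V_\N$ if and only if $\tau\in\V_{\mathcal T}$, the marginal $q'$ on the leaves of $\N'$ lies in $\V_{\N'}$, and the $5\times5$ minors expressing the dependencies above vanish. Every regular distribution of $\N$ satisfies the two hypotheses.
\end{lemma}

\begin{proof}
The conditions are necessary. For the converse, invertibility of $H$ lets us solve for the coefficients of each dependency using $q'$ alone. So $q=\Psi(\tau,q')$ for a rational map $\Psi$ that is defined at this point, and the same formula holds on the model wherever it is defined.

Choose a sequence of nonzero parameters for $\N'$ whose images converge to $q'$. It suffices to extend them to parameters for $\N$ whose caterpillar marginals converge to $\tau$. The parameterizations of $\mathcal T$ and of its quartet on $\{1,2,m-1,m\}$ are homomorphisms of tori. Such maps have closed image and are open onto that image. Since $\tau$ has no zero coordinate, there are parameters for $\mathcal T$ whose images converge to $\tau$ and have exactly the quartet marginals of the chosen sequence.

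The two resulting parameter vectors for the quartet differ by an element of the kernel of its parameterization. For such an element, the product $a_sa'_{s'}$ at a cherry depends only on $s+s'$, so $a=a'$ is a character of $G$. The kernel element thus has characters $\chi$ and $\chi'$ on the two cherries and $\chi\chi'$ on the central edge. Multiplying the three edges of $\mathcal T$ at $v_2$ by $\chi$, and the three at $v_{m-1}$ by $\chi'$, removes the difference without changing the image. This gives the required extension.

A regular distribution has positive Fourier coordinates. Up to permuting and scaling rows and columns, $H$ is the matrix $(B_{s+s'})$, where $B=b^2\cdots b^{m-2}$ entrywise. Its eigenvalues are four times the transition probabilities from $v_2$ to $v_{m-1}$, and these are positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
A network of level at most $k$ with no non-pendant cut edge has cycle rank at most $k$. It therefore consists of boundedly many chains and boundedly many other vertices. So there are only finitely many such networks whose chains all have at most four leaves. Let $D_k\ge5$ bound their defining degrees under the three models. By Lemma \ref{lem:cut}, $D_k$ also bounds the defining degree of every tree.

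Now induct on the number of vertices. Suppose $\N$ has a non-pendant cut edge. In the proof of Lemma \ref{lem:cut}, take $c_1(h)$ and $c_2(h)$ supported on one fixed leaf on each side. These choices are valid at every point with no zero coordinate. The two maps send regular distributions to regular distributions, since products and convex combinations of our transition matrices keep positive entries and positive eigenvalues. Take the set of points with no zero coordinate that map into the open sets for $\N_1$ and $\N_2$.

If $\N$ has a chain with at least five leaves, apply Lemma \ref{lem:chain}. Take the set of points that satisfy its hypotheses and map into the open set for $\N'$. In the remaining case, $\N$ is one of the finitely many networks above.
\end{proof}

We can now assemble the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:points}, $W$ is cut out by the equations of the closures of its projections onto at most $K$ coordinates. Such a projection is parameterized by sums and differences of at most $2K$ Laurent monomials in $a_j,y_j,\alpha,\beta$, with exponents in $\{-1,0,1\}$. Variables that have the same exponent in each of these monomials can be merged into one. So only finitely many varieties arise as such closures, over all $m$, and $\Delta(W)$ is bounded. Lemmas \ref{lem:reduced} and \ref{lem:cut} now give (1).

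Lemmas \ref{lem:low} and \ref{lem:outside} give $\Delta_{\rm K2P}(\Sun_{k+8})\ge2k$ and $\Delta_{\rm K3P}(\Sun_{4k+9})\ge2^k$ for all $k\ge1$. Since $\Delta(\Sun_n)$ is nondecreasing, (2) and (3) follow.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

The three DNA models behave alike on trees and in the identifiability theorem for triangle-free level-1 networks \cite{GIJJLM}, but their network equations are very different. For Jukes-Cantor level-1 networks, invariants of one fixed degree suffice. For the Kimura models, computing the ideal one degree at a time, as in \cite{CH}, cannot finish at a degree independent of the cycle length. This is no obstacle to using low-degree invariants near regular distributions, by Theorem \ref{thm:regular}.

Our proof of Theorem \ref{thm:main}(1) gives no value for $D$. It also says nothing about generators of the ideal, or about the points at infinity of the projective closure.

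\begin{ques}
What is the least possible $D$? Are the ideals of Jukes-Cantor sunlets generated in bounded degree?
\end{ques}

The constructions of Section \ref{sec:Kimura} use three different heights in one layer. The Jukes-Cantor symmetry permits only two, whatever the level of the network. This suggests that for this model the open set in Theorem \ref{thm:regular} can be dropped.

\begin{conj}
For every $k$, the defining degrees of binary Jukes-Cantor networks of level at most $k$ are bounded.
\end{conj}

Finally, the halving in gadgets $\mathsf F$ and $\mathsf M$ distinguishes the states $2$ and $3$, so it is not available for K2P.

\begin{ques}
Is $\Delta_{\rm K2P}(\Sun_n)$ bounded by a polynomial in $n$? How does the defining degree grow under the strand symmetric and general Markov models?
\end{ques}

\end{document}
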